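# Graded Fact-Checks and the Limits of Authenticity in Reactive Marketing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the reactive marketing model of Desai and Liu (2025), a firm can lean on a fact-checker's validation and send more inauthentic prosocial messages as a result. We ask how the fact-checker should report what they find. The firm's fit with the cause is binary and the consumer is Bayesian. The investigator holds arbitrary but never conclusive evidence, and publicly commits to a reporting rule before the firm moves.

We derive a formula for the lowest rate of inauthentic messages that any rule can induce. When the firm breaks ties toward authenticity, a graded scale with a power-law distribution attains this rate and also maximizes consumer welfare. Under every optimal rule, the consumer supports the firm's message whatever the report says. Whenever the report does change the consumer's decision, adding noise to it can make both firm and consumer strictly better off.

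The number of grades matters. Without self-signaling, $K$ grades can divide the consumer's loss by at most $2^K-1$, relative to relying on the evidence alone, and this bound is sharp. With unrestricted grades and many independent, identically distributed findings, the loss vanishes at an exponential rate strictly above the Chernoff rate. For symmetric binary findings and no self-signaling, the rate doubles.

## 1 Introduction

A firm can declare its support for a social cause at no cost, and few consumers can check whether the declaration is sincere. Fact-checkers are a natural remedy. Desai and Liu (2025) show that the remedy can backfire. In their model, a firm either keeps inauthentic messages so rare that it is believed even when contradicted (*self-sufficiency*), or sends them often and counts on occasional validation (*complementarity*). A more accurate investigator can push the firm from the first strategy to the second.

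Their investigator publishes a binary finding exactly as it was found. A fact-checker also chooses how to report, for example by using intermediate grades or by sometimes offering no verdict. How much authenticity can a given body of evidence produce, and which way of reporting produces it?

An example shows what is at stake. A firm fits a cause with probability $0.2$, and the investigator's finding is correct with probability $0.8$. The consumer supports a message that is at least as likely to be authentic as not. A firm with a good fit always speaks. The table gives the firm's probability of winning support at the three relevant rates of speaking with a poor fit.

| Rate of speaking with a poor fit | $1/16$ | $1/4$ | $1$ |
|---|---|---|---|
| Every finding is published | 0.25 | 0.20 | **0.32** |
| A random 23% of findings become "no verdict" | **0.25** | 0.246 | 0.2464 |

Discarding findings cuts inauthentic messages by a factor of sixteen. The probability of a consumer mistake falls from $0.20$ to $0.05$.

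### 1.1 Overview of Model and Results

We keep the sender (firm) and Bayesian receiver (consumer) of Desai and Liu. The investigator may hold any evidence that is never conclusive, and commits in advance to a possibly random rule for turning it into a report.

Proposition 1 solves this design problem for every such evidence technology, every interior prior, and every self-signaling incentive below one. With ties broken toward authenticity, one rule simultaneously minimizes inauthenticity, maximizes the receiver's utility, and minimizes the sender's profit. Proposition 2 shows that complementarity is always Pareto inefficient. Proposition 3 gives the solution for the original binary investigator.

Propositions 4 and 5 give a sharp limit on what $K$ grades can do, and the exact exponential rate that unrestricted grades achieve with many independent findings. Proposition 6 allows the sender arbitrarily many messages. Our lower bounds continue to hold, and we find the receiver's optimum when the prior is low or the evidence is binary.

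### 1.2 Relationship with the Literature

We build on Bayesian persuasion (Kamenica and Gentzkow, 2011). It is known that better outside information can hurt a receiver. Kolotilin (2018) shows this for the precision of a private signal, and Bizzotto, Rüdiger and Vigier (2020) show that a certifier may prefer the inferior of two testing technologies. Lukyanov and Safaryan (2026) obtain related effects from cheaper verification, and Curello and Sinander (2026) develop general comparative statics. These papers compare given environments. We optimize over all garblings of an arbitrary experiment. To our knowledge, the resulting optimum and its value have not been characterized before.

In Matysková and Montes (2023), the sender forestalls costly learning by the receiver, so outside information acts as a threat. Our report is free, and the sender may well want it to be used. That it goes unused is a consequence of optimal reporting. Tsakas, Tsakas and Xefteris (2021) let the receiver resist persuasion by altering their own payoffs. Hu and Weng (2021) and Dworczak and Pavan (2022) study a sender who guards against the worst outside information. Our bound on profit is related to their problem, although our sender knows the rule and responds to it.

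Our construction makes a strategic player indifferent over a range of choices. We borrow this idea from Roesler and Szentes (2017) and Condorelli and Szentes (2020), who apply it to prices, and from Perez-Richet and Skreta (2022), who use graded tests against falsification. Our investigator cannot be manipulated, but is limited by imperfect evidence. The evidence concerns the sender's fit, which separates our setting from the lie detection of Ederer and Min (2022). The large-sample benchmark is due to Chernoff (1952); see also Moscarini and Smith (2002).

Section 2 presents the model and Section 3 solves it. Section 4 studies the number of grades, Section 5 allows many messages, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model

### 2.1 Sender and Reactive Messages

The sender's fit with a cause is $\theta\in\{0,1\}$, with $\Pr(\theta=1)=\rho_0\in(0,1)$. The sender publicly commits to probabilities $r_G$ and $r_B$ of sending a prosocial message when $\theta=1$ and $\theta=0$, and is otherwise silent. A message sent when $\theta=0$ is *inauthentic*. The sender's profit $\pi^s$ is the probability of being supported.

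### 2.2 Receiver

After a message, the receiver chooses whether to support it, $a\in\{0,1\}$, and obtains $U=va-(a-\theta)^2$. Here $v\in[0,1)$ is the self-signaling incentive, and the self-signaling utility of not supporting is normalized to zero. After silence there is no support and $U=0$. An indifferent receiver supports. We write

$$
\tau=\frac{1-v}{2},\qquad V=\frac{1+v}{1-v},\qquad T=\frac{1-\rho_0}{V\rho_0}.
$$

The receiver supports when their posterior is at least $\tau$. Note that $1+V=1/\tau$ and $(1+V)(1-\tau)=V$.

### 2.3 Investigator

After a message, the investigator observes evidence with distribution $P_\theta$. We assume that $P_0$ and $P_1$ are mutually absolutely continuous, so no finding is conclusive. The *binary investigator* of Desai and Liu has a positive finding with probability $p\in(\frac12,1)$ if $\theta=1$, and with probability $q\in(0,\frac12)$ if $\theta=0$.

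A *reporting rule* is a possibly random map from evidence to a public report. Both take values in standard Borel spaces. We denote the report's distribution by $Q_\theta$ and its likelihood ratio by $\Lambda=dQ_1/dQ_0$. The likelihood ratio of the evidence is $L=dP_1/dP_0$.

### 2.4 Game Structure

First, the investigator commits to a reporting rule. Second, the sender observes the rule and chooses $(r_G,r_B)$. Third, the fit, message, and report are realized. Finally, the receiver updates by Bayes' rule and acts.

Among best responses, the sender chooses the smallest $r_B$. Our lower bounds do not use this convention, and Proposition 1(iii) shows that it can be dropped at an arbitrarily small cost.

## 3 Analysis

### 3.1 Receiver's Strategy

When $r_G>0$, the receiver supports a message if and only if $\Lambda\ge t$, where $t=Tr_B/r_G$. A less authentic sender therefore needs a more favorable report. We summarize a rule by its *error curve*

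$$
\psi(t)=\mathbb E_0\min\{\Lambda,t\}=Q_1(\Lambda<t)+t\,Q_0(\Lambda\ge t),\qquad t\ge0,
$$

where $\mathbb E_0$ is the expectation given $\theta=0$. The curve weighs rejected authentic messages against supported inauthentic ones. Its left derivative is $\psi'(t)=Q_0(\Lambda\ge t)$. The error curve of the evidence itself is $\varphi(t)=\mathbb E_0\min\{L,t\}$.

**Lemma 1.** *A function $\psi$ is the error curve of some reporting rule if and only if it is concave, nondecreasing, and satisfies $\varphi(t)\le\psi(t)\le\min\{t,1\}$ for all $t\geq 0$.*

### 3.2 Sender's Strategy

A fully authentic sender earns $\rho_0$ and gives the receiver $v\rho_0$. Relative to this benchmark, define the sender's *premium* $g$ and the receiver's *loss* $\ell$ by

$$
\pi^s=\rho_0(1+g),\qquad \mathbb E U=v\rho_0-(1+v)\rho_0\,\ell .
$$

An outcome is *self-sufficient* if a message is supported with probability one. This includes the automatic affirmation of Desai and Liu. Any other outcome exhibits *complementarity*.

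**Lemma 2.** *Under any rule, a best response exists. Every best response has $r_G=1$, and its cutoff $t=Tr_B$ maximizes*

$$
f(t)=(1+V)\,t\,\psi'(t)-\psi(t) \tag{1}
$$

*over $[0,T]$, where $f(0)=0$. The outcome has $g=f(t)$, $\ell=\psi(t)$, and*

$$
g/V\;\le\;\ell\;\le\;Tr_B. \tag{2}
$$

*Both inequalities are equalities under self-sufficiency, and both are strict under complementarity.*

### 3.3 Investigator's Strategy

For $z>0$, let

$$
h_z(t)=\begin{cases}t,&t\le z,\\ (1+V)\,z^{1-\tau}t^{\tau}-Vz,&t\ge z.\end{cases}
$$

This function is increasing, concave, and continuously differentiable. Substituting it in (1) gives

$$
(1+V)\,t\,h_z'(t)-h_z(t)=V\min\{t,z\}. \tag{3}
$$

A sender facing this curve gains nothing by moving the cutoff beyond $z$. For $z\le T$, let $h_z^T$ equal $h_z$ on $[0,T]$ and follow its tangent line at $T$ thereafter.

For $0<z\le\min\{1,T\}$, the *power-law scale with floor $z$* is the experiment with error curve $\min\{h^T_z,1\}$. Its grades are likelihood ratios in an interval $[z,b]$, with

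$$
Q_0(\Lambda\ge t)=\left(\frac{z}{\min\{t,T\}}\right)^{(1+v)/2},\qquad z\le t\le b,
$$

where $h_z^T(b)=1$.

A lower floor requires better evidence. To measure the evidence, consider all randomized pass–fail tests based on it that a poor-fit sender passes with probability $x$. Let $\beta(x)$ be the smallest probability that a good-fit sender fails such a test.

**Proposition 1 (Optimal Reporting).** *Let*

$$
r^*=\sup_{0<x<1}\ \min\left\{\frac{\rho_0}{1-\rho_0}\cdot\frac{\beta(x)}{x^{-1/V}-1},\ \ x^{1+1/V}\right\},\qquad z^*=Tr^*. \tag{4}
$$

*Then $0<z^*\le\min\{1,T\}$, and:*

*(i) Under every rule and every best response, $r_B\ge r^*$, $\ell\ge z^*$, and $g\ge Vz^*$. If either of the first two bounds holds with equality, the outcome is self-sufficient.*

*(ii) Some reporting rule produces the power-law scale with floor $z^*$, and this rule attains all three bounds.*

*(iii) For every $z\in(z^*,\min\{1,T\}]$, some rule has a unique best response, which is self-sufficient and gives $(r_B,\ell,g)=(z/T,\,z,\,Vz)$.*

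The investigator thus faces no trade-off between authenticity and the receiver's welfare. At the optimum, even the lowest grade leaves the receiver willing to support. The grades matter because any increase in $r_B$ would turn the lowest of them into rejections. The power law makes these rejections just frequent enough to cancel the gain from sending more messages.

Formula (4) also gives monotone comparative statics. Inauthenticity weakly falls when the evidence becomes more informative in Blackwell's sense, and weakly rises with $\rho_0$ and $v$. Under verbatim reporting, monotonicity in the evidence and in $\rho_0$ both fail (Desai and Liu, 2025, Proposition 2).

The optimal rule is the sender's least preferred one. However, reform need not come at the sender's expense.

**Proposition 2 (Inefficiency of Complementarity).** *Suppose a rule and a best response exhibit complementarity. Then some garbling of that rule's report has a unique best response with strictly higher profit, strictly higher receiver utility, and strictly lower $r_B$. Across all rules, the Pareto efficient outcomes are exactly $(g,\ell)=(Vz,z)$ for $z\in[z^*,\min\{1,T\}]$.*

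Under complementarity some authentic messages are rejected, which harms both parties. A suitable scale eliminates these rejections, and the choice of its floor divides the gain.

We now return to the binary investigator. The two candidate strategies of Desai and Liu are

$$
r_B^{\rm self}=\frac{1-p}{(1-q)T},\qquad r_B^{\rm comp}=\min\left\{\frac{p}{qT},1\right\}.
$$

**Proposition 3 (Binary Investigator).** *If $r_B^{\rm self}\ge1$, then $r^*=1$. Otherwise $r^*=\max\{r_B^{\rm self},r^\circ\}<r_B^{\rm comp}$, where $r^\circ$ is the unique root in $(0,r_B^{\rm comp})$ of*

$$
\left(\frac{r}{r_B^{\rm comp}}\right)^{(1+v)/2}\left[\rho_0\frac pq+(1-\rho_0)\,r_B^{\rm comp}\right]=\rho_0+(1-\rho_0)\,r. \tag{5}
$$

The proof gives the randomization explicitly. In the opening example $r^*=1/16$, so the three-grade rule described there is optimal.

For a second example, take the parameters of Desai and Liu's Figure 3 ($p=0.9$, $q=0.3$, $v=0.1$) with $\rho_0=0.2$. Verbatim reporting gives $r_B=11/12$ and $\ell=1$. Optimal reporting of the same findings gives $r_B=11/252$ and $\ell=1/7$.

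## 4 The Value of a Graded Scale

A receiver who sees all the evidence, but faces a sender who always speaks, has loss $\varphi(T)$. We call this the *stand-alone loss*. The ratio $\varphi(T)/\ell$ measures how much further the evidence goes when it is used to discipline the sender.

**Proposition 4 (Limited Grades).** *Under any rule with at most $K$ possible reports and any best response,*

$$
\frac{\varphi(T)}{\ell}\le N_K:=\frac{1+v}{1-v}\left[\left(\frac{2}{1+v}\right)^K-1\right].
$$

*For every $K$, $\rho_0$, and $v$, no smaller constant is valid for all evidence technologies.*

When $v=0$, a true-or-false verdict can divide the stand-alone loss by at most 3, whereas the limit for six grades is 63. Self-signaling erodes the value of extra grades: $N_K\to K$ as $v\to1$.

To see what unrestricted grades achieve, suppose the investigator holds $n$ findings that are independent given $\theta$. Each has distribution $P_\theta$ and likelihood ratio $L$, with $P_0\ne P_1$. Define

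$$
c(\alpha)=-\log\mathbb E_0\big[L^{1-\alpha}\big],\qquad C=\max_{0\le\alpha\le1}c(\alpha).
$$

The stand-alone loss is $e^{-nC+o(n)}$, where $C$ is the Chernoff information (Chernoff, 1952).

**Proposition 5 (Abundant Evidence).** *Fix $\rho_0$ and $v$. Under optimal reporting of the $n$ findings, both $r_B$ and $\ell$ equal $e^{-nE+o(n)}$, where*

$$
E=\frac{2}{1+v}\ \max_{\tau\le\alpha\le1}c(\alpha)\;>\;C.
$$

*For binary findings with $q=1-p$, we have $E=2C/(1+v)$. In contrast, under any sequence of rules with $o(n)$ grades, both $r_B$ and $\ell$ are at least $e^{-nC-o(n)}$.*

With symmetric binary findings and $v=0$, optimal reporting therefore makes $n$ findings as useful, at the exponential scale, as $2n$ findings used on their own. Summarizing the findings on a fixed scale forfeits the entire improvement in the rate. When the maximum defining $E$ occurs at $\alpha=\tau$, the rate is the Rényi divergence $D_\tau(P_0\|P_1)$, whose order is the receiver's belief threshold.

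## 5 Sender with Many Messages

A sender might try to evade the scale by mixing strong claims with weaker ones. We now let the sender commit to any distribution over any set of messages in each state, with silence still available. Every message is investigated under the same rule. Ties among the sender's best responses are broken in the receiver's favor. Define

$$
z_\infty=\sup_{0<x<1}\frac{\beta(x)}{V\,(x^{-1/V}-1)},\qquad
b_\infty=z_\infty\left(1-\tau+\frac{\tau}{z_\infty}\right)^{1/\tau}.
$$

Neither quantity depends on the prior.

**Proposition 6 (Many Messages).**

*(i) Under every rule and every best response, $\ell\ge z^*$ and $g\ge Vz^*$.*

*(ii) If $\rho_0<1/(1+Vb_\infty)$, then $z^*=z_\infty$. A rule with error curve $\min\{h_{z_\infty},1\}$ exists and attains both bounds, with the sender using a single self-sufficient message.*

*(iii) For the binary investigator and any prior, the smallest attainable loss is $\min\{z_\infty,\varphi(T)\}$. It is attained by the rule in (ii) if $z_\infty<\varphi(T)$, and by verbatim reporting otherwise.*

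One rule is thus optimal for all sufficiently low priors, however many messages the sender uses. At higher priors, extra messages can reduce the benefit of grading. Part (iii) shows exactly how much benefit remains with binary evidence.

## 6 Summary and Conclusions

### External Investigation

In the baseline model, complementarity results from the way findings are reported. The investigator can always remove it, to the benefit of both parties and without gathering more evidence. It follows that the frequency with which fact-checks change consumers' decisions can be a misleading measure of their value. Under every optimal rule, that frequency is zero.

### Self-Signaling

Consumers who enjoy supporting a cause are harder to protect. Self-signaling weakly raises the minimum level of inauthenticity and lowers the bound on what a given number of grades can achieve.

### Limitations and Future Research

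The investigator must be able to commit, including to softening very negative findings. We have assumed a binary fit and a Bayesian receiver with known $v$, so our results do not cover the confirmation-bias extension of Desai and Liu. With many messages, non-binary evidence, and a prior outside the range of Proposition 6(ii), we have only a lower bound on the receiver's loss.

## Appendix: Proofs

**Proof of Lemma 1.** We use Blackwell's (1953) theorem for two states: one experiment is a garbling of another if and only if its minimal risk is weakly higher in every problem of testing one state against the other. The error curve at $t$ is the minimal value, over tests, of $\Pr(\text{fail}\mid\theta=1)+t\Pr(\text{pass}\mid\theta=0)$. The criterion is therefore $\psi\ge\varphi$. The other conditions are necessary by the definition of $\psi$.

Conversely, suppose $\psi$ satisfies the conditions. Mutual absolute continuity implies that $\varphi$ has slope 1 at zero and limit 1 at infinity, so the same holds for $\psi$. The right derivative of $\psi$ is thus the survival function of a distribution $Q_0$ on $(0,\infty)$ with mean 1. Setting $Q_1(d\lambda)=\lambda Q_0(d\lambda)$ gives an experiment with error curve $\psi$. By Blackwell's theorem, it is a garbling of the evidence. ∎

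**Proof of Lemma 2.** The strategy $(1,0)$ earns $\rho_0>0$, while $r_G=0$ earns nothing. For $r_G>0$, profit is

$$
\rho_0r_G\,Q_1(\Lambda\ge t)+(1-\rho_0)\,r_B\,Q_0(\Lambda\ge t),\qquad t=Tr_B/r_G.
$$

If this is positive, then $Q_1(\Lambda\ge t)>0$. If also $r_G<1$, raising $r_G$ to 1 weakly lowers $t$ and strictly raises profit. We may therefore set $r_G=1$.

Since $(1-\rho_0)r_B=V\rho_0t$, the premium is

$$
Vt\,Q_0(\Lambda\ge t)-Q_1(\Lambda<t)=f(t).
$$

This function is upper semicontinuous, so its maximizers on $[0,T]$ form a nonempty compact set. The receiver obtains

$$
-\rho_0+(1+v)\rho_0\,Q_1(\Lambda\ge t)-(1-v)V\rho_0\,t\,Q_0(\Lambda\ge t)=v\rho_0-(1+v)\rho_0\,\psi(t).
$$

Finally, for every $t\ge0$,

$$
V\psi(t)-f(t)=(1+V)\,Q_1(\Lambda<t),\qquad t-\psi(t)=\mathbb E_0(t-\Lambda)^+. \tag{6}
$$

Both expressions are nonnegative. Because $Q_0$ and $Q_1$ are mutually absolutely continuous, each vanishes exactly when $\Lambda\ge t$ almost surely. ∎

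**Proof of Proposition 1.**

*Step 1: A cap on the premium bounds the error curve.* We claim that, for $z\in(0,T]$,

$$
f\le Vz\ \text{ on }[0,T]\quad\Longrightarrow\quad\psi\le h_z^T\ \text{ on }[0,\infty). \tag{7}
$$

On $[0,z]$ this follows from $\psi(t)\le t$. The function $\psi$ is Lipschitz, and for almost every $t\in[z,T]$,

$$
\frac{d}{dt}\Big[t^{-\tau}\big(\psi(t)+Vz\big)\Big]=\tau\,t^{-\tau-1}\big(f(t)-Vz\big)\le0.
$$

Integrating from $z$ and using $\psi(z)\le z$ gives $\psi(t)+Vz\le(1+V)z\,(t/z)^\tau$. That is, $\psi\le h_z$ on $[z,T]$. Next, (1) and (3) give

$$
(1+V)\,T\psi'(T)\le Vz+\psi(T)\le Vz+h_z(T)=(1+V)\,T h_z'(T).
$$

By concavity, $\psi(t)\le\psi(T)+\psi'(T)(t-T)\le h_z^T(t)$ for $t>T$. This proves (7).

*Step 2: The floors that the evidence permits.* We claim that, for $z\in(0,T]$,

$$
\varphi\le h_z^T\quad\Longleftrightarrow\quad z\ge z^*. \tag{8}
$$

For $x\in(0,1]$ and $t\ge0$ we have $\beta(x)+tx\ge\varphi(t)$. Equality holds when $t$ is the cutoff of a likelihood-ratio test that a poor-fit sender passes with probability $x$. Hence

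$$
\beta(x)=\sup_{t\ge0}\{\varphi(t)-xt\}.
$$

In particular, $\beta$ is convex, and thus continuous on $(0,1)$. Moreover, a line of slope $x$ lies above $\varphi$ if and only if its intercept is at least $\beta(x)$.

The concave function $h_z^T$ is the lower envelope of its tangents at points $t\in[z,T]$. The tangent at $t$ has slope $x=(z/t)^{1-\tau}$ and intercept

$$
Vz\big((t/z)^\tau-1\big)=Vz\,\big(x^{-1/V}-1\big).
$$

Put $r=z/T$, so that $Vz=r(1-\rho_0)/\rho_0$. Then $\varphi\le h_z^T$ if and only if

$$
\beta(x)\le r\,\frac{1-\rho_0}{\rho_0}\,\big(x^{-1/V}-1\big)\qquad\text{for all }x\in[r^{1-\tau},1].
$$

The endpoints may be omitted, by continuity and because $\beta(1)=0$. Also, $x\le r^{1-\tau}$ is equivalent to $x^{1+1/V}\le r$. The condition therefore says that, for each $x\in(0,1)$, at least one of the two terms in (4) is at most $r$. This proves (8).

Mutual absolute continuity gives $\beta(x)>0$ for $x<1$, so $z^*>0$. Formula (4) gives $z^*\le T$. If $T>1$, then $h_1^T\ge\min\{t,1\}\ge\varphi$, so $z^*\le1$ by (8).

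*Step 3: Part (i).* At a best response, $g=\max_{[0,T]}f\ge0$. If $g/V<z^*$, choose $z\in(g/V,z^*)$. Then (7) gives $\varphi\le\psi\le h_z^T$, contradicting (8). Combining this with (2),

$$
z^*\le g/V\le\ell\le Tr_B.
$$

If $r_B=r^*$ or $\ell=z^*$, then $g/V=\ell$, and the outcome is self-sufficient by Lemma 2.

*Step 4: Part (ii).* Write $h=h^T_{z^*}$. By (8) and Lemma 1, $\min\{h,1\}$ is the error curve of a rule. Let $h(b)=1$, so that $b\ge z^*$. By (3), $f(t)=V\min\{t,z^*\}$ for $t\le\min\{b,T\}$, while $f(t)=-1$ for $t>b$. The smallest maximizer is $t=z^*$, which gives $(r_B,\ell,g)=(r^*,z^*,Vz^*)$.

*Step 5: Part (iii).* The function $t-h(t)$ vanishes on $[0,z^*]$ and strictly increases thereafter. Set $\varepsilon=z-h(z)>0$ and

$$
\psi(t)=\min\{t,\ h(t)+\varepsilon,\ 1\}.
$$

By Lemma 1, this is the error curve of a rule. On $[0,z]$ we have $\psi(t)=t$ and $f(t)=Vt$. On $(z,T]$, $f$ equals either $Vz^*-\varepsilon$ or $-1$. Thus $t=z$ is the unique maximizer, and (2) holds with equalities. ∎

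**Proof of Proposition 2.** Under complementarity, Lemma 2 gives $g/V<\ell<Tr_B$, and $\ell\le\min\{1,T\}$. Regard the existing report as the evidence, and let $z'$ be the corresponding value of $z^*$. Proposition 1(i), applied to publishing that report unchanged, gives $z'\le g/V$.

Choose $z\in(g/V,\ell)$. Proposition 1(iii) provides a garbling of the report whose unique best response has premium $Vz>g$, loss $z<\ell$, and inauthenticity $z/T<r_B$.

For the last statement, every outcome satisfies $g\le V\ell$ and $\ell\in[z^*,\min\{1,T\}]$. By Proposition 1, the pair $(V\ell,\ell)$ is attainable. An outcome with $g<V\ell$ is therefore dominated. An outcome with $g=V\ell$ is not: a higher premium requires a higher loss, and a lower loss requires a lower premium. ∎

**Proof of Proposition 3.** Let $L_-=(1-p)/(1-q)$ and $L_+=p/q$. Every report has $\Lambda\in[L_-,L_+]$. If $r_B^{\rm self}\ge1$, then $L_-\ge T$. In that case $f(t)=Vt$ on $[0,T]$ under every rule, so $r^*=1$.

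Now suppose $L_-<T$. The curve $\varphi(t)=\min\{t,\,1-p+qt,\,1\}$ is piecewise linear, with kinks at $(L_-,L_-)$ and $(L_+,1)$. The curve $h_z^T$ is concave, increasing, and zero at zero. It therefore dominates $\varphi$ if and only if

$$
h_z^T(L_-)\ge L_-\qquad\text{and}\qquad h_z^T(L_+)\ge1.
$$

Put $z=Tr$. The first condition is $z\ge L_-$, or $r\ge r_B^{\rm self}$. For $r\le r_B^{\rm comp}$, substitution in the two cases $L_+\le T$ and $L_+>T$ gives

$$
h_z^T(L_+)=\big(r/r_B^{\rm comp}\big)^{1-\tau}\big(L_++VT\,r_B^{\rm comp}\big)-VT\,r.
$$

This expression is concave in $r$, equals 0 at $r=0$, and equals $L_+>1$ at $r=r_B^{\rm comp}$. It crosses 1 exactly once. Since $VT=(1-\rho_0)/\rho_0$, the crossing is the root $r^\circ$ of (5). As $r_B^{\rm self}<r_B^{\rm comp}$, the result follows from (8).

To implement the optimal scale, let $Q_0$ be its distribution of grades given $\theta=0$. It has mean 1 and support in $[L_-,L_+]$. Publish a grade $\lambda$ drawn from

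$$
\frac{\lambda-L_-}{1-L_-}\,Q_0(d\lambda)\ \text{ after a positive finding},\qquad
\frac{L_+-\lambda}{L_+-1}\,Q_0(d\lambda)\ \text{ after a negative one}.
$$

Because $q=(1-L_-)/(L_+-L_-)$, the grade has distribution $Q_0(d\lambda)$ when $\theta=0$ and $\lambda Q_0(d\lambda)$ when $\theta=1$. ∎

**Proof of Proposition 4.** With at most $K$ reports, there are points $0=t_0<\dots<t_J=\min\{T,\max\Lambda\}$, with $J\le K$, such that $\psi$ is affine between consecutive points and $\psi(T)=\psi(t_J)$. Since $f(t_i)\le g$,

$$
\psi(t_i)-\psi(t_{i-1})\le t_i\,\psi'(t_i)\le\tau\big(\psi(t_i)+g\big).
$$

Thus $\psi(t_i)+g\le(\psi(t_{i-1})+g)/(1-\tau)$. Iterating, and using $0\le g\le V\ell$,

$$
\varphi(T)\le\psi(T)\le g\big[(1-\tau)^{-K}-1\big]\le N_K\,\ell.
$$

For sharpness, uninformative evidence gives equality when $K=1$. For $K\ge2$, fix a small $\delta>0$ and, for $i=1,\dots,K$, set

$$
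t_i=T\delta^{K-i},\qquad w_i=\frac{(1+V)\,t_1}{(1-\tau+\tau\delta)^{i-1}},\qquad \sigma_i=\frac{\tau w_i}{t_i}.
$$

Let $\varphi$ start at zero and have slope $\sigma_i$ on $(t_{i-1},t_i]$, where $t_0=0$. We have $\sigma_1=1$ and $\sigma_i/\sigma_{i-1}=\delta/(1-\tau+\tau\delta)<1$, so $\varphi$ is concave. For $i\geq2$, $\sigma_i(t_i-t_{i-1})=w_i-w_{i-1}$. Hence $\varphi(t_i)=w_i-Vt_1$ for all $i$.

For small $\delta$ we have $\varphi(T)<1$. Extend the last segment until it reaches 1, and keep $\varphi$ constant thereafter. By the construction in Lemma 1, this is the error curve of evidence with $K$ possible findings, none conclusive.

Under verbatim reporting, $f$ strictly increases on each $(t_{i-1},t_i]$, and $f(t_i)=w_i-\varphi(t_i)=Vt_1$. The sender therefore chooses $t_1$, so $\ell=t_1$ and

$$
\frac{\varphi(T)}{\ell}=\frac{1+V}{(1-\tau+\tau\delta)^{K-1}}-V\ \longrightarrow\ N_K\qquad\text{as }\delta\to0.\qquad∎
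$$

**Proof of Proposition 5.**

*Step 1: An estimate for arbitrary evidence.* Let $S=\sup_{0<t\le T}\varphi(t)/t^\tau$. We claim that

$$
\tau S\le(z^*)^{1-\tau}\le S. \tag{9}
$$

The first inequality holds because $\varphi(t)\le h_{z^*}(t)\le(1+V)(z^*)^{1-\tau}t^\tau$ on $[0,T]$.

For the second, let $z=S^{1/(1-\tau)}$, which is at most $T$ because $\varphi(t)\le t$. On $[0,z]$ we have $\varphi(t)\le t=h_z(t)$. On $[z,T]$ we have $\varphi(t)\le z^{1-\tau}t^\tau\le h_z(t)$. For $t>T$, concavity gives

$$
\varphi(t)\le t\,\varphi(T)/T\le(z/T)^{1-\tau}\,t\le h_z^T(t).
$$

Hence $z\ge z^*$ by (8).

*Step 2: Bounds for $n$ findings.* Let a subscript $n$ denote quantities for $n$ findings. The function $c$ is continuous and concave on $[0,1]$, vanishes at both ends, and is smooth and positive inside.

Fix $\alpha\in(0,1)$ and use the standard change of measure $dR=e^{c(\alpha)}L^{1-\alpha}\,dP_0$. Under $R$, $\log L$ has mean $c'(\alpha)$ and finite variance. Drawing the findings independently from $R$, we have

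$$
\varphi_n(t)=e^{-nc(\alpha)}\,t^\alpha\ \mathbb E_R\min\big\{(L_n/t)^\alpha,\ (t/L_n)^{1-\alpha}\big\}.
$$

The minimum lies between $e^{-|\log(L_n/t)|}$ and 1. At $t_n=Te^{nc'(\alpha)}$ we have $\mathbb E_R|\log(L_n/t_n)|=O(\sqrt n)$. Using Jensen's inequality for the lower bound,

$$
\varphi_n(t)\le e^{-nc(\alpha)}\,t^\alpha\ \text{ for all }t,\qquad
\varphi_n(t_n)\ge e^{-nc(\alpha)-O(\sqrt n)}\,t_n^\alpha. \tag{10}
$$

*Step 3: The rate.* Let $\alpha$ maximize $c$ on $[\tau,1]$. Then $\alpha<1$, $c'(\alpha)\le0$, and $(\alpha-\tau)\,c'(\alpha)=0$. The first part of (10) gives $S_n\le e^{-nc(\alpha)}T^{\alpha-\tau}$. Since $t_n\le T$ and $t_n^{\alpha-\tau}=T^{\alpha-\tau}$, the second gives $S_n\ge e^{-nc(\alpha)-O(\sqrt n)}$. By (9), $z_n^*=e^{-nE+o(n)}$, and the same holds for $r_n^*=z_n^*/T$.

*Step 4: Comparisons.* Let $\alpha_C\in(0,1)$ maximize $c$ on $[0,1]$. If $\alpha_C\ge\tau$, then $E=C/(1-\tau)>C$. This case includes symmetric binary findings, for which $\alpha_C=\frac12$. If $\alpha_C<\tau$, concavity and $c(1)=0$ give

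$$
E=\frac{c(\tau)}{1-\tau}\ge\frac{c(\alpha_C)}{1-\alpha_C}>C.
$$

Finally, (10) at $\alpha_C$ gives $\varphi_n(T)=e^{-nC+o(n)}$. If $K=o(n)$, then $N_K=e^{o(n)}$. Proposition 4 and (2) then yield $Tr_B\ge\ell\ge e^{-nC-o(n)}$. ∎

**Proof of Proposition 6.** A message that is $y$ times as likely under $\theta=0$ as under $\theta=1$ has cutoff $t=Ty$. Messages sent only when $\theta=0$ are never supported. An optimizing sender is never silent when $\theta=1$, since a separate message reserved for that state would be supported.

A strategy is therefore summarized by the distribution $\mu$ of the cutoff given $\theta=1$. Any $\mu$ on $[0,\infty)$ with mean at most $T$ is feasible: when $\theta=0$, send message $t$ with probability $(t/T)\,\mu(dt)$. As in Lemma 2, $g=\int f\,d\mu$ and $\ell=\int\psi\,d\mu$. A best response exists because the feasible set is weakly compact and $f$ is bounded and upper semicontinuous.

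The integration in Step 1 and the tangent argument in Step 2 of the proof of Proposition 1, applied without truncation at $T$, give for every $z>0$

$$
f\le Vz\text{ on }[0,\infty)\ \Longrightarrow\ \psi\le h_z,\qquad\qquad \varphi\le h_z\ \Longleftrightarrow\ z\ge z_\infty. \tag{11}
$$

Since $\beta>0$ on $(0,1)$ and $h_1\ge\varphi$, we have $0<z_\infty\le1$. Also $h_{z_\infty}(b_\infty)=1$. By Lemma 1, $\min\{h_{z_\infty},1\}$ is the error curve of a rule. Under that rule $f\le Vz_\infty$ everywhere, with equality exactly on $[z_\infty,b_\infty]$. Hence, whenever $z_\infty\le T$, the receiver's preferred best response is the point mass at $z_\infty$, which gives $(g,\ell)=(Vz_\infty,z_\infty)$.

*Part (i).* The sender can still use a single message, so $g\ge Vz^*$ by Proposition 1. By (6), $f\le V\psi$ pointwise, so $\ell\ge g/V\geq z^*$.

*Part (ii).* The condition on $\rho_0$ is equivalent to $T>b_\infty$. It implies $z_\infty<T$, and $h^T_{z_\infty}\ge h_{z_\infty}\ge\varphi$ gives $z^*\le z_\infty$.

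For $z$ slightly below $z_\infty$, continuity gives $h_z(T)>1$. By (11), $\varphi(t)>h_z(t)$ for some $t$. Since $\varphi\le1$, this $t$ lies below $T$, where $h_z=h_z^T$. Thus $z<z^*$ by (8). Letting $z\uparrow z_\infty$ gives $z^*=z_\infty$, and the rule above attains both bounds.

*Part (iii).* Under verbatim reporting, every best response has $\ell=\int\varphi\,d\mu\le\varphi(T)$, because $\varphi$ is concave and nondecreasing. If $z_\infty<\varphi(T)$, then $z_\infty<T$ and the rule above has loss $z_\infty$. It remains to prove the lower bound.

Fix any rule and any best response $\mu$. Let $G(y)$ be the largest premium over distributions with mean at most $y$. The function $G$ is concave, nondecreasing, and at least $f$. Let $\kappa\ge0$ be a supergradient of $G$ at $T$, and put $A(t)=g+\kappa(t-T)$. Then $f\le A$, and in particular $A(0)\ge0$. Integrating $f\le A$ against $\mu$ shows that $f=A$ holds $\mu$-almost surely, and that $\mu$ has mean $T$ if $\kappa>0$.

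If $\kappa=0$, then $f\le g$ everywhere, and (11) gives $\ell\ge g/V\ge z_\infty$.

If $\kappa>0$, then $\mu$ has no mass above $L_+$, where $f=-1<A$. There are two remaining cases.

- Suppose $\mu$ has mass below $L_-$. Since $f(t)=Vt$ on $[0,L_-]$, we have $A(t_1)=Vt_1$ for some $t_1<L_-$, and $A(L_-)\ge VL_-$. Hence $\kappa\ge V$ and $g=A(T)\ge VT$. It follows that $\ell\ge g/V\ge T\ge\varphi(T)$.
- Otherwise $\mu$ has mean $T$ and is supported on $[L_-,L_+]$, where $\varphi$ is affine. Then $\ell\ge\int\varphi\,d\mu=\varphi(T)$.

In every case $\ell\ge\min\{z_\infty,\varphi(T)\}$. ∎
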